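# A SHORT PROOF THAT THE FIRST AND CROSS MOMENT BOUNDS FOR SADDLE FUNCTIONS ON POLYTOPES ARE TIGHT

Claude

*Autonomous unpublished manuscript*

This paper gives a short proof of the theorem of Edirisinghe and Ziemba that their bounds for two-stage stochastic linear programs solve the associated generalized moment problems. The setting is a continuous convex-concave function on a product of two polytopes, with moments that some probability measure achieves. The bound is checked for point masses and is then extended to all distributions by taking one expectation inside a convex set. The same argument covers first and cross moments, and first moments alone. It needs no measurable barycentric weights, subgradients, minimax interchange or semi-infinite duality.

*Key words.* Stochastic programming, saddle functions, moment problems, Jensen's inequality.

**1. Introduction.** The expected recourse cost of a stochastic program is a multidimensional integral, and it is often replaced by bounds that depend on a few moments. Such a bound is called tight if the moments and the domain permit no better one. Edirisinghe and Ziemba (1994) obtained tight bounds when both the costs and the constraints of the second stage are random, with arbitrary dependence between them. The purpose here is to simplify the proof of their result.

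The model is

$$\min_{x\in X}\ \{c'x+E[\phi(x,\xi,\eta)]\}, \tag{1}$$

$$\phi(x,\xi,\eta):=\min_y\ \{q(\eta)'y:\ Wy=h(\xi)-T(\xi)x,\ y\ge 0\}, \tag{2}$$

where the random vector $\omega=(\xi,\eta)$ takes values in $\Omega=\Xi\times\Theta$. The assumptions are:

(A1) $\Xi\subset\Re^K$ and $\Theta\subset\Re^L$ are polytopes, with vertices $u^1,\dots,u^I$ and $v^1,\dots,v^J$;

(A2) $q$, $h$ and $T$ are affine, and $W$ is a fixed matrix;

(A3) the linear program (2) and its dual are feasible for all $x\in X$ and $\omega\in\Omega$.

For fixed $x$, the recourse function is then continuous, convex in $\xi$ and concave in $\eta$.

Moment bounds for convex functions were developed by Madansky (1959), Birge and Wets (1986), and Gassmann and Ziemba (1986), among others; Maggioni and Spinelli (2027) survey the subject. For saddle functions on simplices, see Frauendorfer (1992). Edirisinghe and Ziemba (1994) treat general polytopes. They integrate a vertex representation of $\omega$, linearize $\phi$, and optimize the linearization by interchanging an infimum and a supremum. They then prove tightness from the duality and solvability theorem for moment problems. Kuhn, Shafiee and Wiesemann (2025, Proposition 6.3) give a proof by matching primal and dual solutions when $\Xi$ is a simplex and $\phi$ is superdifferentiable in $\eta$.

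The shortest earlier method that we know for general polytopes is the barycentric one; compare Birge and Wets (1986), Frauendorfer (1992) and Kuhn (2008). One first constructs measurable convex weights with $\xi=\sum_i\lambda_i(\xi)u^i$ and integrates the resulting convexity inequality. One then applies Jensen's inequality under each reweighted measure $\lambda_i\,dP/E_P\lambda_i$ for which $E_P\lambda_i>0$. Finally, one verifies that the resulting discrete measure has the prescribed moments.

The proof below constructs nothing from $P$. It uses two finite operations, splitting one atom and merging two. Splitting shows that a certain set contains every realization of a random vector, and merging shows that this set is convex. The set therefore contains the mean of the vector, and this gives both the bound and its tightness.

The ingredients are known. The view of moment problems through convex sets is classical, see Kemperman (1968). Our set is the convex hull of a finite union of convex sets, as in Rockafellar (1970, Theorem 3.3). That device is used in global optimization to describe envelopes of saddle functions, see Tawarmalani and Sahinidis (2001). In particular, Lemma 1 of Tawarmalani (2024) amounts to the first moment case for finitely supported measures, and Tawarmalani (2010) convexifies several multilinear functions simultaneously. Our contribution is to apply the device jointly to $\phi$ and the cross moments, so that it replaces the derivations above.

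The bounds are stated in §1.1 and the theorem is proved in §2. In §3 it is specialized to (1)–(2).

**1.1. The bounds and the moment problems.** Until §3, the decision $x$ is suppressed. We assume only (A1) and the following:

(H1) $\phi:\Omega\to\Re$ is continuous, convex in $\xi$ for each $\eta$, and concave in $\eta$ for each $\xi$;

(H2) the moment function $f:\Re^K\times\Re^L\to\Re^N$ is affine in $\xi$ for each $\eta$, and affine in $\eta$ for each $\xi$.

First and cross moments correspond to $f=(\xi,\eta,(\xi_k\eta_l)_{k,l})$, and first moments alone to $f=(\xi,\eta)$.

For $m\in\Re^N$, let $\mathscr P(m)$ be the set of Borel probability measures $P$ on $\Omega$ with $E_Pf=m$. The moment problems are

$$V_U:=\sup_{P\in\mathscr P(m)}E_P\phi,\qquad V_L:=\inf_{P\in\mathscr P(m)}E_P\phi. \tag{3}$$

Write $\Delta_n$ for the set of probability vectors with $n$ entries, and put

$$\mathscr C:=\Big\{\rho\in\Delta_{IJ}:\ \sum_{i,j}\rho_{ij}f(u^i,v^j)=m\Big\}.$$

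The bounds of Edirisinghe and Ziemba are

$$\phi_U:=\max\Big\{\sum_{i,j}\rho_{ij}\phi(u^i,\eta^i):\ \rho\in\mathscr C,\ \eta^i\in\Theta,\ \sum_j\rho_{ij}v^j=\eta^i\sum_j\rho_{ij}\ \ \forall i\Big\}, \tag{4}$$

$$\phi_L:=\min\Big\{\sum_{i,j}\rho_{ij}\phi(\xi^j,v^j):\ \rho\in\mathscr C,\ \xi^j\in\Xi,\ \sum_i\rho_{ij}u^i=\xi^j\sum_i\rho_{ij}\ \ \forall j\Big\}. \tag{5}$$

**2. Tight bounds for the expectation of a saddle function.** Integration enters only through the geometric form of Jensen's inequality. We include its standard proof, see Ferguson (1967, §2.7).

LEMMA 2.1. *If an integrable random vector $Z$ lies almost surely in a convex set $S\subset\Re^n$, then $EZ\in S$.*

PROOF. Translate so that $EZ=0$, and use induction on $n$, the case $n=0$ being trivial. If $0\notin S$, the separation theorem gives $w\ne0$ with $w's\ge0$ for all $s\in S$. Since $E[w'Z]=0$, the vector $Z$ lies almost surely in the convex set $S\cap w^\perp$. The induction hypothesis, applied in $w^\perp$, gives $0\in S$, a contradiction. □

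**2.1. Solution of the moment problems.** Let $\mathscr D$ consist of the probability measures with at most one atom over each vertex of $\Xi$ and no other mass:

$$Q=\sum_{i=1}^I p_i\,\delta_{(u^i,\eta^i)},\qquad p\in\Delta_I,\quad \eta^1,\dots,\eta^I\in\Theta.$$

PROPOSITION 2.2. *Assume* (A1), (H1) *and* (H2). *For every probability measure $P$ on $\Omega$ there is $Q\in\mathscr D$ with $E_Qf=E_Pf$ and $E_Q\phi\ge E_P\phi$.*

PROOF. We must show that $(E_Pf,E_P\phi)$ belongs to

$$S:=\{(E_Qf,z):\ Q\in\mathscr D,\ z\le E_Q\phi\}.$$

By Lemma 2.1, it suffices that $S$ contain every point $(f(\omega),\phi(\omega))$, $\omega\in\Omega$, and be convex.

*Splitting.* Given $\omega=(\xi,\eta)$, write $\xi=\sum_ip_iu^i$ with $p\in\Delta_I$, and take $Q=\sum_ip_i\delta_{(u^i,\eta)}$. Since $f$ is affine and $\phi$ is convex in $\xi$, we have $E_Qf=f(\omega)$ and $E_Q\phi\ge\phi(\omega)$. Thus $(f(\omega),\phi(\omega))\in S$.

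*Merging.* A convex combination $R$ of two members of $\mathscr D$ has two atoms over each $u^i$, say mass $\alpha$ at $(u^i,\eta)$ and mass $\beta$ at $(u^i,\zeta)$. Whenever $\alpha+\beta>0$, replace them by mass $\alpha+\beta$ at

$$\Big(u^i,\ \frac{\alpha\eta+\beta\zeta}{\alpha+\beta}\Big).$$

The result is some $Q\in\mathscr D$. Since $f$ is affine and $\phi$ is concave in $\eta$, we have $E_Qf=E_Rf$ and $E_Q\phi\ge E_R\phi$. Thus $S$ is convex. □

THEOREM 2.3. *Assume* (A1), (H1), (H2) *and $\mathscr P(m)\ne\varnothing$. Then the optima in* (4) *and* (5) *are attained, and*

$$V_U=\phi_U,\qquad V_L=\phi_L.$$

*The supremum and infimum in* (3) *are attained by measures with at most $I$ and $J$ atoms, respectively.*

PROOF. By Proposition 2.2, the supremum in (3) may be restricted to $\mathscr D$:

$$V_U=\max\Big\{\sum_ip_i\phi(u^i,\eta^i):\ p\in\Delta_I,\ \eta^i\in\Theta,\ \sum_ip_if(u^i,\eta^i)=m\Big\}. \tag{6}$$

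The maximum exists because the objective is continuous and the feasible set is compact and, by the same proposition, nonempty.

Problem (4) is (6) in different variables, related by

$$\sum_j\rho_{ij}=p_i,\qquad \sum_j\rho_{ij}v^j=p_i\eta^i. \tag{7}$$

To pass from (4) to (6), let $p$ be the vector of row sums of $\rho$. To pass back, write $\eta^i$ as a convex combination $\sum_j\mu_{ij}v^j$ and put $\rho_{ij}=p_i\mu_{ij}$. In both cases (7) holds, so the objectives agree. The moment constraints agree too, because $f(u^i,\cdot)$ is affine and (7) gives $\sum_j\rho_{ij}f(u^i,v^j)=p_if(u^i,\eta^i)$. This proves the assertions about $V_U$.

For $V_L$, apply them to $-\phi$ with the roles of $\xi$ and $\eta$ exchanged. □

**2.2. Relation to linearization and duality.** Edirisinghe and Ziemba (1994, §2.1) also characterize $\phi_U$ as the best bound obtainable by linearization. Neither this characterization nor duality was needed above, and both follow from the set $S$.

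COROLLARY 2.4. *Under the assumptions of Theorem* 2.3,

$$\phi_U=\inf_{\ell_1,\dots,\ell_I}\ \max_{\rho\in\mathscr C}\ \sum_{i,j}\rho_{ij}\ell_i(v^j)=\inf_a\ a(m), \tag{8}$$

*where $\ell_i$ ranges over affine functions with $\ell_i\ge\phi(u^i,\cdot)$ on $\Theta$, and $a$ ranges over affine functions with $a\circ f\ge\phi$ on $\Omega$.*

PROOF. Denote the two infima by $\Lambda$ and $D$. For any feasible point of (4) and any admissible $\ell_i$,

$$\sum_{i,j}\rho_{ij}\phi(u^i,\eta^i)\le\sum_{i,j}\rho_{ij}\ell_i(\eta^i)=\sum_{i,j}\rho_{ij}\ell_i(v^j),$$

so $\phi_U\le\Lambda$. For admissible $a$, the functions $\ell_i=a(f(u^i,\cdot))$ are admissible and make the last sum equal to $a(m)$ for all $\rho\in\mathscr C$. Hence $\Lambda\le D$.

The set $S$ is closed, being the sum of a compact set and a closed ray. By (6), $(m,z)\in S$ exactly when $z\le\phi_U$. For $z>\phi_U$, strict separation therefore gives $(w,\gamma)$ with

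$$w's+\gamma t<w'm+\gamma z\qquad\text{for all }(s,t)\in S.$$

Taking $(s,t)=(m,\phi_U)$ shows that $\gamma>0$. Taking $(s,t)=(f(\omega),\phi(\omega))$ shows that $a(s):=z+w'(m-s)/\gamma$ is admissible. Thus $D\le a(m)=z$ for every $z>\phi_U$, and $D\le\phi_U$. □

The corresponding formulas for $\phi_L$ follow by the symmetry used in Theorem 2.3.

**3. Application to stochastic programs with fixed recourse.** For completeness, we verify the well-known fact that the recourse function satisfies (H1).

LEMMA 3.1. *Under* (A1)–(A3), *the function $\phi(x,\cdot,\cdot)$ in* (2) *satisfies* (H1) *for each $x\in X$.*

PROOF. Put $r(\xi)=h(\xi)-T(\xi)x$. By (A3) and linear programming duality, $\phi$ is finite and equals $\max\{\pi'r(\xi):W'\pi\le q(\eta)\}$. This formula shows convexity in $\xi$, and (2) shows concavity in $\eta$.

After redundant equations are deleted, $W$ has full row rank. For each basis $B$ of $W$, the set of $\omega\in\Omega$ at which $B$ is primal and dual feasible is closed, and on it $\phi=q_B(\eta)'B^{-1}r(\xi)$. These finitely many sets cover $\Omega$, so $\phi$ is continuous. □

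THEOREM 3.2. *Assume* (A1)–(A3) *and fix $x\in X$. Let $m$ consist either of the first and cross moments of $(\xi,\eta)$ or of its first moments alone. Define $\phi_U(x)$ and $\phi_L(x)$ by* (4) *and* (5) *for the function $\phi(x,\cdot,\cdot)$. Then*

$$\phi_L(x)=\min_{P\in\mathscr P(m)}E_P\phi(x,\cdot,\cdot)\ \le\ E[\phi(x,\xi,\eta)]\ \le\ \max_{P\in\mathscr P(m)}E_P\phi(x,\cdot,\cdot)=\phi_U(x).$$

PROOF. Both moment functions satisfy (H2), and the distribution of $(\xi,\eta)$ belongs to $\mathscr P(m)$. Apply Lemma 3.1 and Theorem 2.3. □

With first and cross moments this is the main theorem of Edirisinghe and Ziemba (1994, Theorem 2.12), together with the validity of the bounds. With first moments alone it gives their Theorems 3.1 and 3.2.

**4. Concluding remarks.** The proof shows why cross moments cause no additional difficulty. Splitting moves only $\xi$ and merging moves only $\eta$, so both preserve the expectation of any function that is affine in each argument separately. Theorem 2.3 therefore also applies when only some of the moments $E[\xi_k\eta_l]$ are known. It does not cover moments such as $E[\xi_k^2]$, which splitting changes.

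The proof of Proposition 2.2 uses $\Theta$ only through its convexity, and uses continuity only to ensure integrability. With $\Xi$ a polytope, that proposition thus holds for any convex $\Theta$ and any real-valued convex-concave $\phi$, provided $f$ and $\phi$ are $P$-integrable. Unlike the barycentric method, it gives no formula for $Q$ in terms of $P$. None is needed for the theorem, since an extremal measure is read off from any solution of (4) or (5).

**References**

Birge, J. R. and Wets, R. J-B. (1986). Designing Approximation Schemes for Stochastic Optimization Problems, in Particular for Stochastic Programs with Recourse. *Math. Programming Stud.* **27** 54–102.

Edirisinghe, N. C. P. and Ziemba, W. T. (1994). Bounds for Two-Stage Stochastic Programs with Fixed Recourse. *Math. Oper. Res.* **19** 292–313.

Ferguson, T. S. (1967). *Mathematical Statistics: A Decision Theoretic Approach.* Academic Press, New York.

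Frauendorfer, K. (1992). *Stochastic Two-Stage Programming.* Lecture Notes in Economics and Mathematical Systems **392**. Springer-Verlag, Berlin.

Gassmann, H. and Ziemba, W. T. (1986). A Tight Upper Bound for the Expectation of a Convex Function of a Multivariate Random Variable. *Math. Programming Stud.* **27** 39–53.

Kemperman, J. H. B. (1968). The General Moment Problem, a Geometric Approach. *Ann. Math. Statist.* **39** 93–122.

Kuhn, D. (2008). Aggregation and Discretization in Multistage Stochastic Programming. *Math. Programming* **113** 61–94.

———, Shafiee, S. and Wiesemann, W. (2025). Distributionally Robust Optimization. *Acta Numerica* **34**; arXiv:2411.02549.

Madansky, A. (1959). Bounds on the Expectation of a Convex Function of a Multivariate Random Variable. *Ann. Math. Statist.* **30** 743–746.

Maggioni, F. and Spinelli, A. (2027). A Survey on Bounding Techniques for Stochastic Optimization Problems. arXiv:2612.50172.

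Rockafellar, R. T. (1970). *Convex Analysis.* Princeton University Press, Princeton.

Tawarmalani, M. (2010). Inclusion Certificates and Simultaneous Convexification of Functions. Preprint, Optimization Online.

——— (2024). New Finite Relaxation Hierarchies for Concavo-Convex, Disjoint Bilinear Programs, and Facial Disjunctions. arXiv:2405.11068.

——— and Sahinidis, N. V. (2001). Semidefinite Relaxations of Fractional Programs via Novel Convexification Techniques. *J. Global Optim.* **20**.
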